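\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\allowdisplaybreaks

\begin{document}

\title{Sharper Statistical Guarantees for AoI in Multi-Hop FCFS Systems with Periodic Arrivals and Light-Tailed Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-critical applications need the Age of Information (AoI) to stay below a limit with high probability. We study this probability for periodic updates crossing $N$ first-come-first-serve (FCFS) queues with independent, non-constant, light-tailed service times. Champati, Al-Zubaidy and Gross bounded the violation probability by union and Chernoff bounds, and minimized the result to choose a sampling rate heuristically. We prove an explicit bound that gains a factor at every hop, for any $N$ and for heterogeneous nodes. For exponential service and for geometric service its per-hop factor is the best possible. For identical nodes we also obtain two exact results as $N\to\infty$. First, we find the exponent of the violation probability in heavy traffic for every light-tailed service distribution. Second, for nonlattice service and an age limit proportional to $N$ (within the Cram\'er range), we find the optimal sampling period up to $o(1)$ and the minimum violation probability up to a factor $1+o(1)$. In this regime the earlier heuristic loses a factor that diverges as the age limit per hop approaches the mean service time. Minimizing the new bound loses a factor that stays bounded, and is asymptotically optimal for exponential service.
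\end{abstract}

\section{Introduction}
In a wireless networked control system, a measurement crosses several links and processors before it affects the plant. Each of them adds a random delay, and an actuator that works from an old measurement may act wrongly. Age of Information (AoI)~\cite{kaul} quantifies this risk: it is the age of the newest update held by the destination. A safety requirement then takes the form of a bound on the \textit{violation probability}, the probability that the AoI exceeds an \textit{age limit} $d$. The designer controls the sampling rate $R$. Slow sampling leaves long gaps between updates, while fast sampling builds up queues.

Champati, Al-Zubaidy and Gross~\cite{champati} studied this trade-off for a source with period $T=1/R$ and FCFS queues in tandem. Let $M_k$ be the Moment Generating Function (MGF) of the service time at node $k$, and let $\beta_k(s)=M_k(s)e^{-sT}$. Their main result~\cite[Theorems 2, 4 and 6]{champati}, stated for one node, two heterogeneous nodes and $N$ identical nodes, bounds the violation probability by
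\begin{equation}\label{eq:old}
\Psi(s,d,R)=e^{-s(d-T)}\prod_{k=1}^N M_k(s)\left(1+\frac{\beta_k(s)}{1-\beta_k(s)}\right)
\end{equation}
for every $s>0$ with $\max_k\beta_k(s)<1$. They choose $R$ by solving the resulting Upper Bound Minimization Problem, called Chernoff-UBMP. They support this choice by simulation for one and two hops, and they caution that both the bound and the rate may deteriorate as $N$ grows.

We show that~\eqref{eq:old} can be replaced by the \textit{comparison bound}
\begin{equation}\label{eq:new}
\widehat\Psi(s,d,R)=e^{-s(d-T)}\prod_{k=1}^N c_k(s),\qquad
c_k(s)=M_k(s)\left(1+\kappa_k(s)\frac{\beta_k(s)}{1-\beta_k(s)}\right),
\end{equation}
with explicit coefficients $\kappa_k(s)<1$ that are $O(s^2)$ for small $s$. For example, $\kappa_k(s)=(s/\mu_k)^2$ for exponential service with rates $\mu_k$. The proof takes no union bound. For each $s$ separately, it compares the system with a product-form network whose service and inter-arrival times have the same transforms at that one value of $s$.

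We assume throughout that the service times are independent, non-constant and light-tailed. Our contributions are the following.
\begin{itemize}
\item We prove~\eqref{eq:new} for any number of heterogeneous nodes, with no further assumption on the service distributions (Theorem~\ref{thm:main}).
\item For exponential service and for geometric service, with arbitrary rates, we prove a matching lower bound on the MGF of the delay (Theorem~\ref{thm:mem}). For identical nodes of these kinds, \eqref{eq:new} has the exact exponent in $N$ at every stable rate.
\item For identical nodes with a general service distribution, we find the exact exponent when $N\to\infty$ and the load tends to one (Theorem~\ref{thm:ht}). The bound~\eqref{eq:old} exceeds one in this regime.
\item For identical nodes with nonlattice service and $d=\xi N$, where $\xi$ is the mean of an exponentially tilted service time, we solve the rate optimization problem asymptotically as $N\to\infty$ (Theorem~\ref{thm:opt}). We also compute the exact limiting loss of the rates that minimize~\eqref{eq:old} and~\eqref{eq:new} (Corollary~\ref{cor:ubmp}).
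\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} states the problem. Section~\ref{sec:analysis} reduces it to a maximum over paths. We treat memoryless service in Section~\ref{sec:mem} and general service in Section~\ref{sec:general}. Sections~\ref{sec:examples} and~\ref{sec:num} give examples and numerical values, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Related Work}\label{sec:related}
The distribution of AoI in a single queue was studied in~\cite{inoue}. For a tandem, the derivation of~\eqref{eq:old} is of the same type as the MGF network calculus of~\cite{fidler}. The authors in~\cite{champati} also give an $\alpha$-relaxed bound, which evaluates finitely many terms of the union bound exactly.

For a fixed number of queues, the decay rate of the delay was found in~\cite{ganesh}, and exact asymptotics for a special class of distributions in~\cite{foss}. The author in~\cite{bouillard} improves network calculus bounds by applying a martingale at one server, and keeps the union bound elsewhere. The authors in~\cite{ciucu} prove that the tail of the delay has polynomial-exponential upper bounds, and construct numerically sharp closed forms for two exponential queues. In contrast, we seek the correct dependence on $N$ and on the load.

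Our tools come from the following sources. Comparison of tandems in convex order is due to Niu~\cite{niu}. Applied to the service and inter-arrival times themselves, it bounds a periodic source by a Poisson source of the same rate, and so loses the decay rate. We apply it to their exponentials. The product-form property goes back to Burke~\cite{burke} and Reich~\cite{reich}, and we use the inductive proof of~\cite{bcs}.

Tandem queues are equivalent to last-passage percolation. For exponential and geometric weights, the point-to-point upper-tail rate functions are known~\cite{sepp,johansson,ej}. The closest argument to ours is in~\cite{ejs}, where an MGF identity of Rains for the stationary model gives a bound for exponential weights. The upper bound in our Theorem~\ref{thm:mem} and the limit in Corollary~\ref{cor:mem} are counterparts of those results for a periodic source. Their role here is to yield the bound for general service and to show that it is sharp. For general weights no formula is known even for the law of large numbers; see~\cite{bsv} for a determination up to constants.

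Near an axis, that law of large numbers depends to first order only on the mean and the variance~\cite{martin}. Theorem~\ref{thm:ht} is a large-deviation statement of this kind. Its proof adapts the Lindeberg replacement in a smoothed maximum, used in~\cite{suidan} following Chatterjee. Its rate function agrees with the random-matrix description of Brownian queues in~\cite{fw}. The change of measure behind Theorem~\ref{thm:opt} is in the spirit of~\cite{sy}.

\section{System Model and Problem Statement}\label{sec:model}
Packet $n\in\{0,1,\ldots\}$ is generated at time $nT$ and visits nodes $1,\ldots,N$ in order. The nodes use FCFS, have infinite buffers and are initially empty. The service times $X_k^n\ge0$ are mutually independent. At node $k$ they are copies of a non-constant random variable $X_k$ with mean $m_k$. We assume light tails: $M_k(s)=\E[e^{sX_k}]$ is finite for some $s>0$. For identical nodes we omit the index $k$.

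The departure times satisfy $D_0(n)=nT$ and
\begin{equation}\label{eq:lindley}
D_k(n)=\max\{D_k(n-1),D_{k-1}(n)\}+X_k^n,\qquad D_k(-1)=-\infty .
\end{equation}
The AoI is $\Delta(t)=t-\max\{nT:D_N(n)\le t\}$, and is infinite before the first delivery. Since $\P\{\Delta(t)>d\}$ depends on the position of $t$ within a period, it need not converge. We therefore define the violation probability as
\[
V(d,R)=\limsup_{t\to\infty}\P\{\Delta(t)>d\},
\]
which is the quantity that the proofs in~\cite{champati} bound. The problem $\mathcal P$ is to find
\[
V^*(d)=\inf\{V(d,R):\ 1/d\le R<1/\max_k m_k\}
\]
and a rate that approaches it.

Let $\mathcal S$ be the set of $s>0$ such that $\max_k\beta_k(s)<1$ and every $M_k$ is finite in a neighborhood of $s$. It is a non-empty open interval when $T>\max_km_k$. The second condition removes at most an endpoint and does not change the infimum of~\eqref{eq:old}. We write $x^+=\max\{x,0\}$, and $f\sim g$ means $f/g\to1$.

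\section{AoI Violation Probability Analysis}\label{sec:analysis}
We number the packets backwards from a tagged packet, which receives index $0$. A \textit{path} is a sequence $\pi=(k_1,\ldots,k_n)$ of length $|\pi|=n\ge0$ with
\[
N=k_0\ge k_1\ge\cdots\ge k_n\ge k_{n+1}=1 .
\]
We identify it with the $N+n$ \textit{sites} $(i,k)$ such that $0\le i\le n$ and $k_{i+1}\le k\le k_i$. There are $\binom{N+n-1}{n}$ paths of length $n$. Define
\begin{equation}\label{eq:S}
w(\pi)=\sum_{(i,k)\in\pi}X_k^i-|\pi|T,\qquad S_n=\max_{|\pi|\le n}w(\pi),\qquad S=\sup_nS_n .
\end{equation}
Iterating~\eqref{eq:lindley} shows that the delay $D_N(n)-nT$ has the law of $S_n$. A path is determined by its numbers of sites at the $N$ nodes, which are arbitrary positive integers. Hence
\begin{equation}\label{eq:union}
\sum_\pi\E[e^{sw(\pi)}]=\prod_{k=1}^N\frac{M_k(s)}{1-\beta_k(s)}<\infty,\qquad s\in\mathcal S .
\end{equation}
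In particular, $S$ is almost surely attained by some path. The first lemma restates the tagged-packet argument of~\cite{champati}. Together with~\eqref{eq:union} it gives~\eqref{eq:old}.

\begin{lemma}\label{lem:tag}
We have $V(d,R)=\P\{S>d-T\}$, and $\P\{\Delta(t)>d\}\le V(d,R)$ for all $t\ge d$.
\end{lemma}
\begin{proof}
Let $n=\lceil(t-d)/T\rceil$. Under FCFS, $\Delta(t)>d$ if and only if $D_N(n)>t$, and this has probability $\P\{S_n>t-nT\}$. The number $t-nT$ lies in $(d-T,d]$ and takes each value in this interval at arbitrarily large times. The claims follow because $S_n\uparrow S$.
\end{proof}

The next lemma sharpens Markov's inequality for $S$.

\begin{lemma}\label{lem:markov}
For $s\in\mathcal S$ and every $x$, we have $\P\{S>x\}\le e^{-sx}\,\E[e^{sS}]/\Omega(s)$, where
\[
\Omega(s)=\max\left\{1,\ \frac{(1-m_1R)(1-e^{-sT})}{1-\beta_1(s)}\right\}.
\]
\end{lemma}
\begin{proof}
Let $W=\sup_{j\ge0}\sum_{i=1}^j(X_1^i-T)$. On $\{S>x\}$, let $n$ be the first index with $S_n>x$. It is a stopping time, and some path of length $n$ has $w(\pi)>x$. We may extend this path by the sites $(n+1,1),\ldots,(n+j,1)$ for any $j$. Thus $S>x+W'$, where $W'$ is a copy of $W$ independent of the first $n+1$ packets. Therefore $\E[e^{sS}]\ge e^{sx}\P\{S>x\}\E[e^{sW}]$.

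Clearly $1\le\E[e^{sW}]\le1/(1-\beta_1(s))$. With $X_1$ independent of $W$, the variable $(W+X_1-T)^+$ has the law of $W$. So $Z=(T-W-X_1)^+\in[0,T]$ satisfies $\E[Z]=T-m_1$ and
\[
(1-\beta_1(s))\E[e^{sW}]=\E[1-e^{-sZ}]\ge(1-e^{-sT})\E[Z]/T ,
\]
where the last step uses concavity. Hence $\E[e^{sW}]\ge\Omega(s)$.
\end{proof}

For lower bounds we use the following one-sided form of the G\"artner--Ellis theorem~\cite{dz}.

\begin{lemma}\label{lem:ge}
Suppose that $N^{-1}\log\E[e^{uZ_N}]\to K(u)$ for $0<u<\bar u<\infty$, along a sequence with $N\to\infty$. Let $K$ be continuously differentiable, with $K(0+)=0$ and $K(\bar u-)=\infty$. Then for every real $\xi$,
\[
N^{-1}\log\P\{Z_N>\xi N\}\to-K^*(\xi),\qquad K^*(\xi)=\sup_{0<u<\bar u}\{u\xi-K(u)\}.
\]
\end{lemma}
\begin{proof}
The upper bound is Markov's inequality. As $K$ is convex, any $\xi'>\max\{\xi,K'(0+)\}$ equals $K'(u)$ for some $u$. Under the measure with density proportional to $e^{uZ_N}$, Chernoff bounds on both sides show that $Z_N/N\to\xi'$ in probability. Undoing the change of measure, the lower limit is at least $K(u)-u\xi'=-K^*(\xi')$. Now let $\xi'$ decrease to $\max\{\xi,K'(0+)\}$, and note that $K^*$ is continuous and vanishes on $(-\infty,K'(0+)]$.
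\end{proof}

\section{Memoryless Scenario}\label{sec:mem}
We treat exponential and geometric service together. Fix $h\ge0$. If $h=0$, let $G_\nu$ be exponential with rate $\nu$ and put $\phi(x)=x$. If $h>0$, let $G_\nu$ take values in $\{0,h,2h,\ldots\}$ with $\P\{G_\nu\ge jh\}=e^{-\nu jh}$, and put $\phi(x)=1-e^{-hx}$. In both cases
\[
\E[e^{sG_\nu}]=\phi(\nu)/\phi(\nu-s),\qquad s<\nu .
\]
We call a network \textit{memoryless with parameters $(a,h)$} if each $X_k$ has the law of $a+G_{\nu_k}$ for some $\nu_k>0$. For later use we allow $a<0$ in statements about $S$, which is still defined by~\eqref{eq:S}. Given $(a,h)$, we define $c_k(s)$ by~\eqref{eq:new} with
\begin{equation}\label{eq:kappa}
\kappa_k(s)=\left(1-\frac{e^{sa}}{M_k(s)}\right)\left(1-\frac{e^{s(a-h)}}{M_k(s)}\right).
\end{equation}

\subsection{A Network with Random Arrivals}
We recall the Burke property in the form that we need.

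\begin{lemma}\label{lem:burke}
Consider a memoryless network with $a=0$, and let $0<z<\min_k\nu_k$. Let $\tau_1,\tau_2,\ldots$ be copies of $G_z$ and let $J_k$ be a copy of $G_{\nu_k-z}$, all independent of each other and of the service times. Let $S_n'$ be obtained from $S_n$ by replacing each $X_k^n$ with $J_k$, and $|\pi|T$ with $\tau_1+\cdots+\tau_{|\pi|}$. Then $S_n'$ has the law of $J_1+\cdots+J_N$.
\end{lemma}
\begin{proof}
The variable $S_n'$ is the delay of the last of $n+1$ packets, when the inter-arrival times are copies of $G_z$ and the first packet spends time $J_k$ at node $k$. Suppose that a packet spends time $J$ at node $k$, and that the next one arrives there $\tau$ later and needs service $X$. By~\eqref{eq:lindley}, their inter-departure time and the time that the second packet spends at the node are
\[
\tau'=X+(\tau-J)^+,\qquad J'=X+(J-\tau)^+ .
\]
Let $\tau,J,X$ be independent copies of $G_z,G_{\nu_k-z},G_{\nu_k}$. The joint density or mass function of $(\min\{\tau,J\},\tau-J)$ at $(y,x)$ is proportional to $e^{-\nu_ky}e^{-zx^+-(\nu_k-z)(-x)^+}$. So this pair has the law of $(X,\tau-J)$, and consequently $(\tau',J')$ has the law of $(\tau,J)$. Apply this step at nodes $1,\ldots,N$ in turn. Each step involves only the current pair and a fresh service time, so it preserves independence from the times at the other nodes. By induction, the times that any packet spends at the $N$ nodes have the joint law of $(J_1,\ldots,J_N)$.
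\end{proof}

\subsection{Two-Sided Bounds for Periodic Arrivals}
\begin{theorem}\label{thm:mem}
Consider a memoryless network and $s\in\mathcal S$. Let $\theta_k$ be the positive root of $\beta_k(\theta)=1$, and let $L=\sum_ks/(\theta_k-s)$. Then
\[
\frac{1}{e(1+L)}\prod_{k=1}^Nc_k(s)\ \le\ \E[e^{sS}]\ \le\ \prod_{k=1}^Nc_k(s).
\]
\end{theorem}
\begin{proof}
Subtracting $a$ from $T$ and from all service times lowers $S$ by $Na$, divides each $c_k$ by $e^{sa}$ and leaves $\beta_k$ unchanged. So we may take $a=0$. The ratio $\phi(z+s)/\phi(z)$ decreases from $\infty$ to $1$ as $z$ increases. Hence there is a unique $z=z(s)>0$ with
\begin{equation}\label{eq:z}
\phi(z+s)/\phi(z)=e^{sT},\qquad\text{that is,}\qquad\E[e^{-sG_z}]=e^{-sT}.
\end{equation}
By the same monotonicity, $\beta_k(s)<1$ means that $\omega_k=\nu_k-z-s>0$, and $\beta_k(\theta_k)=1$ means that $z(\theta_k)+\theta_k=\nu_k$. Writing $M_k=M_k(s)$, we have
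\begin{equation}\label{eq:id}
\frac{\phi(\omega_k+s)}{\phi(\omega_k)}=1+\frac{(M_k-1)(e^{sT}-e^{-sh})}{e^{sT}-M_k}=c_k(s).
\end{equation}
For $h=0$ this follows by substituting $\nu_k=sM_k/(M_k-1)$ and $z=s/(e^{sT}-1)$. For $h>0$, substitute $e^{-h\nu_k}=(M_k-1)/(M_ke^{sh}-1)$ and $e^{-hz}=(e^{sT}-1)/(e^{sT}-e^{-sh})$.

\textbf{Upper bound:} Apply Lemma~\ref{lem:burke} with this $z$. By~\eqref{eq:id}, $\E[e^{sS_n'}]=\prod_kc_k(s)$. Take the expectation over the $\tau_i$ first. An expected maximum is at least the maximum of the expectations, and by~\eqref{eq:z} each factor $e^{-s\tau_i}$ has mean $e^{-sT}$. Moreover, $J_k$ is stochastically larger than $X_k^n$. Therefore $\E[e^{sS_n'}]\ge\E[e^{sS_n}]$, and we let $n\to\infty$.

\textbf{Lower bound:} The function $\psi=\phi'/\phi$ is strictly decreasing and convex, and~\eqref{eq:z} says that its average over $[z,z+s]$ is $T$. Thus $\psi(z+s)<T\le\frac12(\psi(z)+\psi(z+s))$. Differentiating~\eqref{eq:z} gives, for all $s>0$,
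\[
\frac{dz}{ds}=-\frac{T-\psi(z+s)}{\psi(z)-\psi(z+s)}\in\left[-\tfrac12,0\right).
\]
Put $s'=s+s/L$ and $\delta=z(s)-z(s')$. It follows that $0<\delta\le s/(2L)$ and $\omega_k\ge(\theta_k-s)/2$, so $\sum_k\delta/\omega_k\le1$. Now apply Lemma~\ref{lem:burke} with $z(s')$. Since $\phi$ is increasing and concave with $\phi(0)=0$,
\begin{equation}\label{eq:Q}
Q:=\E[e^{sS_n'}]=\prod_k\frac{\phi(\omega_k+\delta+s)}{\phi(\omega_k+\delta)}\ge\prod_k\frac{c_k(s)}{1+\delta/\omega_k}\ge\frac1e\prod_kc_k(s).
\end{equation}
Let $H=\sup_{j\ge0}\sum_{i=1}^j(T-\tau_i)$. As $\E[e^{s'(T-\tau_i)}]=1$, Doob's inequality gives $\P\{H>x\}\le e^{-s'x}$. Hence $\E[e^{sH}]\le s'/(s'-s)=1+L$. Also,
\[
S_n'\le H+\max\Big\{S,\ \sum_kJ_k+\max_{|\pi|=n}w(\pi)\Big\}.
\]
By independence, $Q\le(1+L)\big(\E[e^{sS}]+Q\sum_{|\pi|=n}\E[e^{sw(\pi)}]\big)$. The last sum tends to zero as $n\to\infty$ by~\eqref{eq:union}, and~\eqref{eq:Q} completes the proof.
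\end{proof}

For identical nodes the two bounds differ by a factor $O(N)$. Lemmas~\ref{lem:tag} and~\ref{lem:ge}, with $K=\log c$ on $(0,\theta)$, then give the following.

\begin{corollary}\label{cor:mem}
Consider identical memoryless nodes with $a\ge0$, a fixed $T>m$, and $d=T+\xi N$ with $\xi>0$. Then
\[
\lim_{N\to\infty}N^{-1}\log V(d,R)=\inf_{s\in\mathcal S}\{\log c(s)-s\xi\}.
\]
\end{corollary}

\section{Extension to General Service Distributions}\label{sec:general}
\subsection{The Comparison Bound}
Fix $s\in\mathcal S$, $h\ge0$ and a real $a$ with $e^{sa}<\min_kM_k(s)$. For each $k$ there is a unique $\nu_k>s$ such that $Y_k=a+G_{\nu_k}$ satisfies $\E[e^{sY_k}]=M_k(s)$. We call $(a,h)$ \textit{admissible at $s$} if
\begin{equation}\label{eq:adm}
\E[(e^{sX_k}-y)^+]\le\E[(e^{sY_k}-y)^+]\qquad\text{for all $y\ge0$ and all $k$.}
\end{equation}
Let $\tilde X_k$ have the tilted law $e^{sx}\P\{X_k\in dx\}/M_k(s)$, and define
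\[
\gamma_k(s)=\inf_{x:\ 0<\P\{X_k>x\}<1}\ \frac{\log\P\{\tilde X_k>x\}}{\log\P\{X_k>x\}} .
\]
The first part of the next lemma gives an admissible pair for every network. The other parts give simpler pairs for common classes.

\begin{lemma}\label{lem:adm}
The pair $(a,h)$ is admissible at $s\in\mathcal S$ in each of the following cases.
\begin{enumerate}
\item $h=0$ and $e^{sa}=\min_k\gamma_k(s)M_k(s)$.
\item $h=0$ and, for all $k$, $X_k\ge a$ and $\P\{X_k>a+x\}^{1/x}$ is non-increasing in $x>0$.
\item $h>0$ and, for all $k$, $X_k\in\{a,a+h,\ldots\}$ and $\P\{X_k\ge a+jh\}^{1/j}$ is non-increasing in $j\ge1$.
\item $a\le X_k\le a+h$ for all $k$.
\end{enumerate}
Moreover, if $M_k$ is finite beyond $s_0$, then $\log\gamma_k$ is Lipschitz on $[0,s_0]$, $0<\gamma_k(s)<1$ for $0<s\le s_0$, and $1-\gamma_k(s)=\Theta(s)$ as $s\to0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:adm}.
\end{proof}

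We can now state the main result.

\begin{theorem}\label{thm:main}
Consider the network of Section~\ref{sec:model}, with any $N\ge1$ and $d>0$. Let $s\in\mathcal S$, let $(a,h)$ be admissible at $s$, and define $\kappa_k(s)\in(0,1)$ by~\eqref{eq:kappa}. Then $\E[e^{sS}]\le\prod_kc_k(s)$, and
\begin{equation}\label{eq:main}
V(d,R)\le\frac{\widehat\Psi(s,d,R)}{\Omega(s)}=\frac{\Psi(s,d,R)}{\Omega(s)}\prod_{k=1}^N\big[1-(1-\kappa_k(s))\beta_k(s)\big].
\end{equation}
The same bound holds for $\P\{\Delta(t)>d\}$ at every $t\ge d$.
\end{theorem}
\begin{proof}
Fix $n$, and fix all the service times in $S_n$ except one, say $X_k^i$. Separating the paths that use the site $(i,k)$ from the others, we obtain
\[
e^{sS_n}=\max\{A,Be^{sX_k^i}\}=A+B\big(e^{sX_k^i}-A/B\big)^+ ,
\]
where $A\ge0$ and $B>0$ do not depend on $X_k^i$. By~\eqref{eq:adm}, replacing $X_k^i$ with an independent copy of $Y_k$ cannot decrease $\E[e^{sS_n}]$. After $(n+1)N$ replacements we have a memoryless network with the same values $M_k(s)$, and hence the same $c_k(s)$. Theorem~\ref{thm:mem} gives $\E[e^{sS_n}]\le\prod_kc_k(s)$. Let $n\to\infty$ and apply Lemmas~\ref{lem:tag} and~\ref{lem:markov}.
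\end{proof}

Dropping the divisor $\Omega\ge1$, we formulate the \textit{Comparison-UBMP}: minimize $\widehat\Psi(s,d,R)$ over the feasible rates and $s\in\mathcal S$. Chernoff-UBMP is the same problem with every $\kappa_k$ set to one.

\textbf{\textit{Remark 1:}} The gain in~\eqref{eq:main} cannot be obtained by evaluating the union bound more accurately. Take identical nodes, a fixed $R$ and $d=T+\xi N$, and suppose that $\Psi$ is minimized at a point $s\in\mathcal S$, which then does not depend on $N$. The exact union bound $\sum_\pi\P\{w(\pi)>\xi N\}$ is the mass of $(\xi N,\infty)$ under the $N$-fold convolution of $\sum_{v\ge0}\P\{X^0+\cdots+X^v-vT\in\cdot\}$. Tilted by $e^{sx}$ and normalized, the latter measure has mean $\xi$ and finite positive variance. By the central limit theorem the union bound is at least $e^{-O(\sqrt N)}\Psi(s,d,R)$. So $\widehat\Psi$ is exponentially smaller in $N$ than every $\alpha$-relaxed bound.

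\textbf{\textit{Remark 2:}} The divisor $\Omega$ matters when $N$ is fixed and $d\to\infty$. Take identical nodes with $\beta(\theta)=1$ for some $\theta>0$ near which $M$ is finite. With $s=\theta-1/d$, the bound~\eqref{eq:main} is $O(d^{N-1}e^{-\theta d})$, a polynomial-exponential bound of the type in~\cite{ciucu}. The minimum of~\eqref{eq:old} has order $d^Ne^{-\theta d}$.

\subsection{Heavy-Traffic Scenario}
When the load is close to one, a smoothed version of the comparison works in both directions. It gives the exact exponent for every service distribution.

\begin{theorem}\label{thm:ht}
Consider identical nodes whose light-tailed service time has mean $m$ and variance $\sigma^2>0$. Let $T=m+\epsilon$ and $d=T+yN\sigma^2/\epsilon$, with $y>0$ fixed. Put $I(y)=0$ for $y\le1$, and
\[
I(y)=2\sqrt{y(y-1)}-2\log\big(\sqrt y+\sqrt{y-1}\big),\qquad y>1 .
\]
Then $\limsup_{\epsilon\downarrow0}\sup_{N\ge1}N^{-1}\log V(d,R)\le-I(y)$. Moreover, $N^{-1}\log V(d,R)\to-I(y)$ whenever $\epsilon\downarrow0$ and $N\to\infty$, at any relative speed.
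\end{theorem}
\begin{proof}
See Appendix~\ref{app:ht}.
\end{proof}

In this regime every $s\in\mathcal S$ is $O(\epsilon)$, and Jensen's inequality gives $1-\beta(s)\le s\epsilon$. Hence $\inf_s\Psi\ge(C\epsilon^2)^{-N}$ for a constant $C$, and~\eqref{eq:old} exceeds one for small $\epsilon$, whatever the value of $y$.

\subsection{Optimal Rate in Long Networks}
We now solve $\mathcal P$ for many identical nodes. Assume that $X$ is nonlattice, that is, not concentrated on an arithmetic progression. Let $d=\xi N$, where $\xi$ is in the \textit{Cram\'er range}: $\xi=M'(s)/M(s)$ for some $s>0$ near which $M$ is finite. This $s$ is fixed for the rest of the section. Let
\[
P_N=\P\{X_1^0+\cdots+X_N^0>d\}
\]
be the probability that a packet which never waits is late. Let $(U_j)$ be a random walk from $0$ whose steps have the law of $\tilde X-X$, with $\tilde X$ and $X$ independent. Define
\begin{equation}\label{eq:kstar}
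\kappa^*=\P\{U_j>0\ \text{for all } j\ge1\}\cdot\P\{U_j\ge0\ \text{for all } j\ge1\}.
\end{equation}
The walk has drift $\xi-m>0$, so $\kappa^*>0$.

\begin{theorem}\label{thm:opt}
For identical nodes with nonlattice service, and $d=\xi N$ with $\xi$ fixed in the Cram\'er range, the following hold as $N\to\infty$.
\begin{enumerate}
\item If $NM(s)e^{-sT}\to b\in(0,\infty)$, then $V(d,R)\sim NM(s)P_N\,e^{\kappa^*b}/b$.
\item The optimum of $\mathcal P$ satisfies $V^*(d)\sim e\kappa^*M(s)NP_N$.
\item A sequence of feasible rates satisfies $V(d,R)\sim V^*(d)$ if and only if
\[
T=s^{-1}\log\big(\kappa^*M(s)N\big)+o(1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

This determines the quality of both heuristics.

\begin{corollary}\label{cor:ubmp}
In the setting of Theorem~\ref{thm:opt}, let $R_N$ solve either Chernoff-UBMP, or Comparison-UBMP with the pair in case 1 of Lemma~\ref{lem:adm}. Put $\kappa=1$ or $\kappa=(1-\gamma(s))^2$, respectively. Then
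\begin{equation}\label{eq:ratio}
\lim_{N\to\infty}\frac{V(d,R_N)}{V^*(d)}=\frac{\kappa}{\kappa^*}\,e^{\kappa^*/\kappa-1}.
\end{equation}
As $\xi\downarrow m$, this limit has order $(\xi-m)^{-2}$ for Chernoff-UBMP and stays bounded for Comparison-UBMP. For exponential service, the limit for Comparison-UBMP equals one for every $\xi>m$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:ubmp}.
\end{proof}

\section{Application Examples}\label{sec:examples}
We compute the coefficients for the three service distributions used in~\cite{champati}. The nodes may have different parameters.

\subsection{Geometric Service}
If a transmission takes one slot and succeeds with probability $p_k<1$, the network is memoryless with $a=h=1$. Then
\[
M_k(s)=\frac{p_ke^s}{1-(1-p_k)e^s},\qquad\kappa_k(s)=\frac{4(1-p_k)}{p_k^2}\sinh^2\frac s2 .
\]

\subsection{Exponential Service}
With rates $\mu_k$, the network is memoryless with $a=h=0$. Then $\gamma_k(s)=1-s/\mu_k$, $\kappa_k(s)=(s/\mu_k)^2$, and
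\[
c_k(s)=1+\frac{s}{\mu_k-s/(1-e^{-sT})}.
\]

\subsection{Erlang Service}
Erlang distributions have increasing failure rate, so case 2 of Lemma~\ref{lem:adm} applies with $a=0$. For shape $r_k$ and rate $\lambda_k$ we obtain $\kappa_k(s)=\big(1-(1-s/\lambda_k)^{r_k}\big)^2$. More generally, whenever case 2 applies with $a=0$,
\[
c_k(s)=M_k(s)+\frac{(M_k(s)-1)^2}{e^{sT}-M_k(s)} .
\]
The factor in~\eqref{eq:old} is the same expression with $M_k(s)^2$ in the numerator.

\section{Numerical Evaluation}\label{sec:num}
We evaluate the formulas above for identical exponential nodes with $\mu=1$. No simulation is involved.

\subsection{Accuracy of the Bounds}
For $N=10$, $R=0.5$ and $d=62$, the minimum of $\Psi$ is about $1.5\times10^{-6}$, near $s=0.653$. At $s=0.625$, $\widehat\Psi$ is about $3.3\times10^{-9}$.

For $d=T+\xi N$, each bound decays with $N$ once $\xi$ exceeds a threshold, namely the infimum over $s$ of $s^{-1}$ times the logarithm of its per-hop factor. Table~\ref{tab:thr} lists these thresholds. For $\widehat\Psi$ the threshold is $1/(\mu-R)$, and by Corollary~\ref{cor:mem} the violation probability does not decay exponentially below it.

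\begin{table}[ht]
\centering
\caption{Age limit per hop above which the bound decays with $N$}\label{tab:thr}
\begin{tabular}{|l|c|c|c|}
\hline
Rate $R$ & $0.5$ & $0.75$ & $0.9$\\ \hline
Chernoff bound~\eqref{eq:old} & $3.86$ & $10.6$ & $36.2$\\ \hline
Comparison bound~\eqref{eq:new} & $2$ & $4$ & $10$\\ \hline
\end{tabular}
\end{table}

\subsection{Quality of the Rate Solutions}
Here $\kappa^*=(1-1/\xi)^2$. For $\xi=2$, $1.25$ and $1.1$, the limit~\eqref{eq:ratio} for Chernoff-UBMP is about $1.9$, $9.6$ and $45$, respectively. For Comparison-UBMP it is one.

\section{Conclusion and Future Work}\label{sec:concl}
Comparing a periodically fed tandem with a product-form network, separately for each $s$, improves the Chernoff bound of~\cite{champati} at every hop for non-constant light-tailed service. The new per-hop factor is optimal for memoryless service. For many identical nodes we also found the heavy-traffic exponent and, for nonlattice service and age limits in the Cram\'er range, the optimal sampling period.

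We have not determined the exact exponent at a fixed load for service that is not memoryless. For small $N$, the $\alpha$-relaxed bound or the bounds of~\cite{ciucu} may be numerically smaller than ours. It would also be useful to extend Theorem~\ref{thm:opt} to heterogeneous nodes and to slotted service.

\appendices
\section{Proof of Lemma~\ref{lem:adm}}\label{app:adm}
We fix a node and omit its index.

\textbf{Properties of $\gamma$:} Fix $x$ with $0<\P\{X>x\}<1$, and let $p(s)=\P\{\tilde X>x\}$. Then
\[
(\log p)'=\E[\tilde X\mid\tilde X>x]-\E[\tilde X]>0 .
\]
Choose $r>0$ with $M(s_0+r)<\infty$. Since $\tilde X\ge0$, this derivative is at most $(1/p-1)\E[\tilde X]$. By Jensen's inequality it is also at most $r^{-1}\log(\E[e^{r\tilde X}]/p)$. Use the first estimate for $p\ge1/2$ and the second for $p<1/2$. This gives $(\log p)'\le C\log(1/p)$ on $[0,s_0]$, with $C$ independent of $x$. Hence $\log[\log p(s)/\log p(0)]$ vanishes at $0$ and has derivative in $[-C,0)$. Taking the infimum over $x$ shows that $\log\gamma$ is $C$-Lipschitz and $e^{-Cs}\le\gamma(s)<1$. Any one fixed $x$ shows that $1-\gamma(s)$ is at least a constant times $s$ for small $s$.

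\textbf{Case 1:} Put $\eta=e^{sa}/M(s)\le\gamma(s)<1$. Then $\nu=s/(1-\eta)$, and $e^{sY}$ has the law of $M(s)\eta U^{\eta-1}$ with $U$ uniform on $(0,1)$. For $y\ge0$, let $q=\P\{e^{sX}>y\}$. The definition of $\gamma$ gives $\P\{e^{s\tilde X}>y\}\le q^\eta$, which is also true for $q\in\{0,1\}$. Therefore
\[
\E[(e^{sX}-y)^+]\le M(s)q^\eta-yq=\E\big[(M(s)\eta U^{\eta-1}-y)\mathbf 1\{U<q\}\big]\le\E[(e^{sY}-y)^+].
\]

\textbf{Cases 2--4:} We use the cut criterion of~\cite{kn}. Since $X\ge a$ is non-constant, $e^{sa}<M(s)$. The function $F(x)=\P\{X>x\}-\P\{Y>x\}$ vanishes for $x<a$. In case 2, $F(a+x)$ has the sign of $\P\{X>a+x\}^{1/x}-e^{-\nu}$. In case 3, on $[a+(j-1)h,a+jh)$ it has the sign of $\P\{X\ge a+jh\}^{1/j}-e^{-\nu h}$. In case 4, it is non-increasing on $[a,a+h)$ and non-positive afterwards. So in each case $F\ge0$ to the left of some point and $F\le0$ to its right. The equality of the MGFs at $s$ gives $\int se^{sx}F(x)\,dx=0$. Hence $\int_{x_0}^\infty se^{sx}F(x)\,dx\le0$ for every $x_0$, which is~\eqref{eq:adm} with $y=e^{sx_0}$.

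\section{Proof of Theorem~\ref{thm:ht}}\label{app:ht}
Take $h=0$ and $Y=m-\sigma+G_{1/\sigma}$, which has the same mean and variance as $X$. Write $S^X(T)$ and $S^Y(T)$ for the corresponding variables~\eqref{eq:S}. The constants $C_1$, $C$ and $\lambda_0$ below depend only on the law of $X$.

\textbf{Step 1: one replacement.} Let $0<s\le\lambda\le\lambda_0$, $A\ge0$, $B>0$ and $f(x)=(A+Be^{\lambda x})^{s/\lambda}$. With $q=Be^{\lambda x}/(A+Be^{\lambda x})$ we have
\[
f''/f'=\lambda-(\lambda-s)q\in[0,\lambda],\qquad f'''/f'=(f''/f')^2-\lambda(\lambda-s)q(1-q).
\]
So $f$ is increasing and convex, $|f'''|\le\lambda^2f'$, and $e^{-\lambda|x-m|}\le f'(x)/f'(m)\le e^{\lambda|x-m|}$. Expand $f$ to second order at $m$. The first two moments of $X$ and $Y$ agree, and both have exponential moments. Hence, if $\lambda_0$ is small,
\[
|\E[f(X)]-\E[f(Y)]|\le C_1\lambda^2f'(m),\qquad\min\{\E[f'(X)],\E[f'(Y)]\}\ge f'(m)/2 .
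\]
By convexity, with $C=2C_1$,
\begin{equation}\label{eq:lind}
\E[f(X)]\le\E[f(Y+C\lambda^2)],\qquad\E[f(Y)]\le\E[f(X+C\lambda^2)].
\end{equation}

\textbf{Step 2: all replacements.} We have $e^{sS_n}\le\big(\sum_{|\pi|\le n}e^{\lambda w(\pi)}\big)^{s/\lambda}$, and the right side has the form of $f$ in each service time. By~\eqref{eq:lind}, its expectation does not decrease when we replace the service times, one at a time, with copies of $Y+C\lambda^2$. A path has $N+|\pi|$ sites, so after the replacements
\[
w(\pi)\le S^Y\big(T-(C+1)\lambda^2\big)+NC\lambda^2-\lambda^2|\pi| .
\]
Also $\sum_\pi e^{-\lambda^3|\pi|}=(1-e^{-\lambda^3})^{-N}$. Letting $n\to\infty$, we obtain for all $N$ and $T$
\begin{equation}\label{eq:swap}
\frac1N\log\E\big[e^{sS^X(T)}\big]\le\frac1N\log\E\big[e^{sS^Y(T-(C+1)\lambda^2)}\big]+Cs\lambda^2-\frac s\lambda\log\big(1-e^{-\lambda^3}\big).
\end{equation}
The same inequality holds with $X$ and $Y$ interchanged.

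\textbf{Step 3: the limit.} Fix $p\in(0,1)$, and take $s=2p\epsilon/\sigma^2$ and $\lambda=\epsilon^{2/3}$. The last two terms of~\eqref{eq:swap} are $O(\epsilon^{1/3}\log(1/\epsilon))$, and the periods $T\pm(C+1)\lambda^2$ equal $m+\epsilon(1+o(1))$. For the network with service $Y$ and either of these periods,
\[
M(s)\to1,\qquad\kappa(s)=s^2\sigma^2,\qquad1-\beta(s)\sim s\epsilon-\frac{s^2\sigma^2}{2}=s^2\sigma^2\,\frac{1-p}{2p}.
\]
Thus $c(s)\to(1+p)/(1-p)$. The same expansion with $(1+p)/2$ in place of $p$ shows that $\theta\ge s(1+p)/(2p)$ for small $\epsilon$, so $L\le2pN/(1-p)$. Theorem~\ref{thm:mem} and the two forms of~\eqref{eq:swap} now give
\[
-o(1)-\frac1N\log\Big(e+\frac{2epN}{1-p}\Big)\le\frac1N\log\E\big[e^{sS^X(T)}\big]-\log\frac{1+p}{1-p}\le o(1),
\]
where $o(1)\to0$ as $\epsilon\downarrow0$, uniformly in $N$. Finally, $s(d-T)=2pyN$ and
\[
\sup_{0<p<1}\Big\{2py-\log\frac{1+p}{1-p}\Big\}=I(y),
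\]
with maximizer $p=\sqrt{1-1/y}$ for $y>1$. Markov's inequality gives the first claim. Lemma~\ref{lem:ge}, with $Z_N=2\epsilon S/\sigma^2$ and $\xi=2y$, gives the second.

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
Write $M=M(s)$, $\beta=\beta(s)$ and $b_N=N\beta$, so that $e^{sT}=NM/b_N$. Let $\tilde\sigma^2$ be the variance of $\tilde X$, and let $\Sigma_j$ be a sum of $j$ independent copies of $\tilde X-\xi$. Stone's local limit theorem~\cite{stone}, for centered nonlattice variables of finite variance, states that for each $\eta>0$,
\[
\sup_x\Big|\tilde\sigma\sqrt{2\pi j}\ \P\{x<\Sigma_j\le x+\eta\}-\eta\,e^{-x^2/(2j\tilde\sigma^2)}\Big|\to0 .
\]
Put $g(x)=e^{-sx}\mathbf 1\{x>0\}$. Bounding $g$ above and below by step functions, we obtain
\begin{equation}\label{eq:llt}
\sup_x\E[g(\Sigma_j-x)]=O(j^{-1/2}),\qquad\E[g(\Sigma_j-x)]\sim\frac1{s\tilde\sigma\sqrt{2\pi j}}\ \text{ uniformly for }|x|\le j^{1/3}.
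\end{equation}
In particular, $P_N=M^Ne^{-sd}\,\E[g(\Sigma_N)]\sim M^Ne^{-sd}/(s\tilde\sigma\sqrt{2\pi N})$.

Let $\pi^*$ be the path that attains $S$. We break ties by taking the shortest path, and then the lexicographically smallest one.

\begin{lemma}\label{lem:n}
Consider any sequence with $N\to\infty$, $\frac34\log N\le sT\le2\log N$ and $d-T\le x\le d$. For each fixed $n\ge0$,
\begin{equation}\label{eq:n}
\P\{S>x,\ |\pi^*|=n\}\sim P_N\,e^{s(d-x)}\frac{(\kappa^*b_N)^n}{n!}.
\end{equation}
Moreover, for large $N$ and all $n$, the left side is at most $CP_Ne^{s(d-x)}\binom{N+n-1}{n}\beta^n$, with $C$ independent of $n$ and $N$.
\end{lemma}
\begin{proof}
For a path $\pi$ of length $n$, let $\P_\pi$ be the measure under which the service times on $\pi$ have the law of $\tilde X$ and the others are unchanged. Then
\begin{equation}\label{eq:tilt}
\P\{S>x,\ \pi^*=\pi\}=M^N\beta^ne^{-sx}\,\E_\pi\big[g(w(\pi)-x)\mathbf 1\{\pi^*=\pi\}\big].
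\end{equation}
Dropping the indicator and using the first part of~\eqref{eq:llt} proves the upper bound.

Now fix $n$ and put $\ell=\lfloor N^{1/4}\rfloor$. Call $\pi$ \textit{spread} if $k_i-k_{i+1}>3\ell$ for $0\le i\le n$. There are $(1+o(1))N^n/n!$ spread paths. The other paths of length $n$ number $o(N^n)$, and are negligible by~\eqref{eq:llt} and~\eqref{eq:tilt}. So it suffices to show, uniformly over spread paths, that
\begin{equation}\label{eq:goal}
\E_\pi\big[g(w(\pi)-x)\mathbf 1\{\pi^*=\pi\}\big]\sim\frac{(\kappa^*)^n}{s\tilde\sigma\sqrt{2\pi N}} .
\end{equation}
Call $\pi'=(k_1',\ldots,k_{n'}')$ \textit{near} $\pi$ if $n'=n$ and $|k_i'-k_i|\le\ell$ for all $i$, and \textit{far} otherwise.

\textbf{Step 1: far paths.} Let $r=3s/4$ and $\varrho=M(r)M(s-r)/M(s)$. Strict convexity of $\log M$ gives $\varrho<1$. Suppose that $\pi'$ misses exactly $j$ sites of $\pi$. It then has $j+n'-n$ sites outside $\pi$, and
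\begin{equation}\label{eq:far}
\P_\pi\{w(\pi')\ge w(\pi)\}\le\E_\pi\big[e^{r(w(\pi')-w(\pi))}\big]=\varrho^{\,j}\beta(r)^{n'-n}.
\end{equation}
Our range of $T$ gives $N^{-3/2}\le\beta(r)\le M(r)N^{-9/16}$.

To count such paths, set $k_i=1$ for $i>n$. We claim that $|k_i'-k_i|\le j$ for $1\le i\le n'$. The sites with packet index below $i$ occupy exactly the nodes $k\ge k_i$ in $\pi$, and the nodes $k\ge k_i'$ in $\pi'$. Hence $j\ge k_i'-k_i$. For $i\le n$, the sites with packet index at least $i$ occupy exactly the nodes $k\le k_i$ and $k\le k_i'$, respectively, so $j\ge k_i-k_i'$. For $i>n$ this last inequality is trivial.

Consequently, for a given $j$ there are at most $(2j+1)^n$ paths of each length $n'\le n$, and at most $(2j+1)^n\binom{j+q}{q}$ paths of length $n+q$. A far path with $n'=n$ has $j>\ell$. So does any path with $n'<n$, since it misses all sites of $\pi$ with packet index $n$. The sum of~\eqref{eq:far} over all far paths is therefore at most
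\[
(n+1)\beta(r)^{-n}\sum_{j>\ell}(2j+1)^n\varrho^{\,j}+\sum_{j\ge0}(2j+1)^n\varrho^{\,j}\big[(1-\beta(r))^{-j-1}-1\big].
\]
The first term decays faster than any power of $N$, and the second is $O(\beta(r))=o(N^{-1/2})$. Since $0\le g\le1$, we may replace $\{\pi^*=\pi\}$ in~\eqref{eq:goal} with the event $E$ that $\pi$ is the lexicographically smallest maximizer among the near paths.

\textbf{Step 2: near paths.} For $1\le t\le\ell$, changing $k_i$ to $k_i+t$ or to $k_i-t$ lowers $w$ by
\[
\sum_{k=k_i}^{k_i+t-1}\big(X_k^{i-1}-X_{k+1}^{i}\big)\qquad\text{or}\qquad\sum_{k=k_i-t+1}^{k_i}\big(X_k^{i}-X_{k-1}^{i-1}\big),
\]
respectively. In each bracket the first site is on $\pi$ and the second is not. As $\pi$ is spread, these $2n$ walks use disjoint sets of sites, and the effects of changing different $k_i$ add. Under $\P_\pi$ they are independent copies of $(U_t)_{t\le\ell}$. The event $E$ says that the $n$ walks of the first kind are non-negative and the $n$ walks of the second kind are positive. Thus $\P_\pi\{E\}\to(\kappa^*)^n$.

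Condition on the service times that appear in these walks. Of these, $2n\ell$ lie on $\pi$. Let $Z$ be their sum minus its mean. With $j=N+n-2n\ell$,
\[
w(\pi)-x=\Sigma_j+Z+O(\log N),
\]
where $\Sigma_j$ is independent of the conditioning and the last term is deterministic. By Chebyshev's inequality, $|Z|\le N^{1/4}$ with probability tending to one. Apply the second part of~\eqref{eq:llt} on this event and the first part on its complement. This proves~\eqref{eq:goal}.
\end{proof}

For claim 1, take $x=d-T$ and sum~\eqref{eq:n} over $n$. We may interchange the sum and the limit by the upper bound in Lemma~\ref{lem:n}, because $\sum_n2^n\binom{N+n-1}{n}\beta^n=(1-2\beta)^{-N}$ stays bounded. This gives $V\sim P_Ne^{sT}e^{\kappa^*b}$, as required.

Next we show that $V/(NP_N)\to\infty$ whenever $b_N\to0$ or $b_N\to\infty$. By passing to subsequences, it suffices to consider three cases.

\textbf{Case 1 ($\frac34\log N\le sT\le2\log N$):} The terms $n=0$ and $n=2$ of~\eqref{eq:n} give
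\[
V\ge(1-o(1))\,NMP_N\big(1/b_N+(\kappa^*)^2b_N/2\big).
\]

\textbf{Case 2 ($sT>2\log N$):} The path of length zero and~\eqref{eq:llt} give
\[
V\ge\P\{X_1^0+\cdots+X_N^0>d-2s^{-1}\log N\}\sim N^2P_N .
\]

\textbf{Case 3 ($sT<\frac34\log N$):} The variable $S$ is non-increasing in $T$. So $V$ is at least the value of $\P\{S>d\}$ at the period $\frac3{4s}\log N$, where $N\beta=MN^{1/4}$. The term $n=5$ of~\eqref{eq:n} shows that $V$ is at least a constant times $N^{5/4}P_N$.

Finally, $e^{\kappa^*b}/b$ has a unique minimum, equal to $e\kappa^*$, at $b=1/\kappa^*$. The corresponding period is of order $\log N$ and is feasible for large $N$. Since every sequence $b_N$ has a subsequence that converges in $[0,\infty]$, claims 2 and 3 follow.

\section{Proof of Corollary~\ref{cor:ubmp}}\label{app:ubmp}
Let $u$ denote the free parameter of the UBMP, and let $\kappa(u)$ be $1$ or $(1-\gamma(u))^2$. By Lemma~\ref{lem:adm}, this function is continuous and positive near $s$. Put $\Lambda=\log M$. The logarithm of the objective, minus the constant $N(\Lambda(s)-s\xi)$, is
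\[
N\big[\Lambda(u)-\Lambda(s)-(u-s)\xi\big]+uT+N\log\Big(1+\kappa(u)\frac{\beta(u)}{1-\beta(u)}\Big).
\]
All three terms are non-negative. At $u=s$ and $sT=\log N$ their sum is $\log N+O(1)$. By strict convexity of $\Lambda$, every pair that does at least as well has $u-s=O(\sqrt{\log N/N})$ and $T=O(\log N)$. The objective diverges as $\beta(u)\uparrow1$. So for large $N$ the minimum is attained, and the constraints on $T$ are inactive there. Setting the derivative in $T$ to zero gives
\[
N\kappa(u)\beta(u)=(1-\beta(u))\big(1-(1-\kappa(u))\beta(u)\big).
\]
The right side is at most one, so $\beta(u)\to0$ and $N\kappa(u)\beta(u)\to1$. Since $(u-s)T\to0$, we obtain $N\beta(s)\to1/\kappa(s)$. Theorem~\ref{thm:opt} now gives~\eqref{eq:ratio}.

As $\xi\downarrow m$, we have $s\sim(\xi-m)/\sigma^2$, and $(1-\gamma(s))^2=\Theta(s^2)$ by Lemma~\ref{lem:adm}. The two claims about this limit follow once we show that $\kappa^*=\Theta(s^2)$. Let $W=-\inf_{j\ge0}U_j$, and let $\zeta$ be an independent step of the walk. Since $\E[e^{-s\zeta}]=1$, Doob's inequality gives $\P\{W\ge x\}\le e^{-sx}$. Also $(W-\zeta)^+$ has the law of $W$, so $\E[(\zeta-W)^+]=\E[\zeta]=\xi-m$. The two factors of~\eqref{eq:kstar} are $\P\{\zeta>W\}$ and $\P\{W=0\}$, and therefore
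\[
\E[(1-e^{-s\zeta})^+]\le\P\{\zeta>W\}\le\P\{W=0\}\le\frac{\xi-m}{\E[\zeta^+]} .
\]
The step $\zeta$ is stochastically larger than the difference of two independent copies of $X$. Hence the left side is at least a constant times $s$, and the right side is at most a constant times $s$.

For exponential service with rate $\mu$, $\tilde X$ is exponential with rate $\mu-s$. Then $W$ is the stationary waiting time in an M/M/1 queue with load $1-s/\mu$, and both factors of~\eqref{eq:kstar} equal $s/\mu$. Thus $\kappa^*=(s/\mu)^2=(1-\gamma(s))^2$, and the limit~\eqref{eq:ratio} is one.

\end{document}
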